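\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{On the Adversarial Convex Body Chasing Problem\\ with a Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study the game in which an Opponent walks on a known directed graph, each visited node requests a known compact convex subset of $\R^d$, and a Player must enter that set with a step of bounded norm. We show that, for every graph, horizon and norm, the least feasible speed is determined up to a factor $O(d)$ by a game with only $d+1$ requests, issued at times of the Opponent's choice. The number $d+1$ is optimal in every norm: with $k+1$ requests, $1\le k<d$, the worst-case loss over a horizon $T$ is $T^{1/k}$, up to factors depending on $k$. The factor $O(d)$ is optimal for the $\ell_1$ norm, and no larger fixed number of requests improves its order. Finally, when each requested set is within one step of every point of the previous one, raising the speed limit by a factor $1+\eps$ lets the Player replace any online algorithm by one that obeys the limit and costs at most $1+1/\eps$ times as much. No smaller factor works in all dimensions and norms.
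\end{abstract}

\section{Introduction}

Friedman and Linial~\cite{FL} introduced Convex Body Chasing (CBC), in which an online agent (the Player) serves a sequence of convex sets in $\R^d$ by moving into each of them and pays for the distance traveled. A finite competitive ratio in all dimensions was obtained in~\cite{BLLS}, and a ratio linear in $d$ followed in~\cite{AGGT,Sellke}. Christianson~\cite{Chr} recently showed that linear growth is necessary in every norm. These results allow arbitrarily long steps, so the Player can always serve a request.

Guan, Pan, Shishika and Tsiotras~\cite{GPST} proposed the adversarial CBC (aCBC) game. There, an Opponent draws the requests from a known finite family by walking on a directed graph, and each move of the Player is confined to a reachable set. Feasibility then becomes an issue, since a point that serves the present request may be too far from a later one. In~\cite{GPST} this issue is removed by assumption: every point of the current body must be able to reach every body that may follow. The justification, which comes from the dynamic Blotto game~\cite{dDAB}, is that the bodies can first be replaced by safe subsets.

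Safe subsets are given by the classical backward recursion of minimax reachability~\cite{BR}. This recursion is as deep as the horizon. It leaves open whether that depth is inherent, that is, whether the Opponent may need a long sequence of requests to expose the fact that the Player is much too slow.

In this work, we answer this question when the reachable set is a ball of a norm, as in the examples of~\cite{GPST}. We compare the aCBC game with a short game in which the Opponent issues only a few requests, at times of its choice. In the short game the Player learns each request as soon as it has served the previous one, and it ignores all the bodies in between.

We make three contributions:
(i) we prove that a Player who survives $d+1$ such requests at speed $\lambda$ survives the entire game at speed $O(d\lambda)$;
(ii) we show that $d+1$ is the exact threshold for a horizon-free guarantee in every norm, and that the factor $O(d)$ is optimal for the $\ell_1$ norm;
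and (iii) under the feasibility assumption above, we give an online algorithm that is $(1+1/\eps)d$-competitive and exceeds the speed limit by at most a factor $1+\eps$.
The closest earlier result to (i) is the finiteness principle of Fefferman and Shvartsman~\cite{FS}. It implies a horizon-free guarantee with $2^d$ requests and an unspecified factor depending on $d$ (see Section~\ref{sec:lip}).

Section~\ref{sec:form} defines the two games, and Section~\ref{sec:safe} compares them. Section~\ref{sec:alg} treats computation and movement cost. Section~\ref{sec:ex} gives the lower bounds, and Section~\ref{sec:con} lists what remains open. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

Fix a norm on $\R^d$, $d\ge1$, with closed unit ball $B$, and a horizon $T\ge1$. Let $\mathcal G=(\V,\mathcal E)$ be a finite directed graph in which every node has an outgoing edge. The Opponent picks a node $i_0$, and the Player picks $x_0\in\Q_0^{(i_0)}$. At each time $t=1,\dots,T$, the Opponent follows an edge to a node $i_t$, and the Player must then pick $x_t\in\mathcal R(x_{t-1})\cap\Q_t^{(i_t)}$.

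\begin{assumption}\label{as:1}
The bodies $\Q_t^{(i)}$ are nonempty compact convex subsets of a compact convex set $\X\subset\R^d$. Both agents know the bodies and the graph.
\end{assumption}

\begin{assumption}\label{as:2}
The reachable set is $\mathcal R(x)=\X\cap(x+\lambda B)$ for a \emph{speed} $\lambda>0$. A move costs $\norm{x_t-x_{t-1}}$.
\end{assumption}

A \emph{stage} is a pair $v=(t,i)$ that can occur in a play, and $\Q(v)=\Q_t^{(i)}$. We write $v\preceq w$ if $w=v$ or the Opponent can reach $w$ from $v$. In that case $\tau(v,w)$ denotes the difference of their times.

A strategy of the Player may depend on all the nodes seen so far, but not on future ones. It is \emph{safe at speed $\lambda$} if, on every play, it lies in each requested body and takes steps of norm at most $\lambda$. The \emph{safe speed} $\lambda^*$ is the infimum of the speeds at which a safe strategy exists.

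\begin{definition}[short game]
In the game with $k+1$ requests, the Opponent names stages $v_0\preceq v_1\preceq\dots\preceq v_k$ one at a time. The Player answers $v_j$ with a point $p_j\in\Q(v_j)$ before $v_{j+1}$ is named, subject to
\[
\norm{p_j-p_{j-1}}\le\lambda\,\tau(v_{j-1},v_j),\qquad j=1,\dots,k.
\]
We denote by $\lambda_k$ the infimum of the speeds at which the Player can always answer.
\end{definition}

\begin{problem}\label{prob}
Find the least $k$ for which $\lambda^*/\lambda_k$ is bounded independently of the graph, the bodies and the horizon, and find the order of the best bound over all norms on $\R^d$.
\end{problem}

\subsection{Connection to Lipschitz Selections}\label{sec:lip}

Fefferman and Shvartsman~\cite[Theorem 1.1]{FS} consider a map from a metric space to the nonempty compact convex subsets of $\R^d$. They prove that it has a $\gamma(d)\lambda$-Lipschitz selection if each restriction to at most $2^d$ points has a $\lambda$-Lipschitz selection. A safe strategy is a Lipschitz selection on the tree of histories. If a set of $2^d$ histories is closed under last common ancestors, each chain in the result has at most $2^d$ elements. Their theorem therefore gives $\lambda^*\le\gamma(d)\lambda_{2^d-1}$.

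Their proof, which builds on~\cite{FIL}, uses nested convex sets whose points can be carried between two nodes, in either direction, at the price of one level. It proceeds by induction on the number of directions in which these sets are thick, and it joins local solutions with a Whitney partition. We borrow this outline. The new points are that we carry points only forward in time, spend exactly one level per dimension, and lose only an additive constant per dimension.

The recursion~\eqref{eq:F} below is a one-sided form of Shvartsman's \emph{balanced refinement}~\cite{Shv}. He showed that in the plane, under the four-point hypothesis, two refinements with suitable constants produce sets that are Lipschitz in the Hausdorff distance. Our proofs do not use the theorems of~\cite{FIL,FS,Shv}.

\section{Safe Sets}\label{sec:safe}

\subsection{Backward Induction}

The \emph{safe sets} of the full game are $S^\lambda(v)=\Q(v)$ at time $T$ and, at earlier times,
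\begin{equation}\label{eq:S}
S^\lambda(v)=\Q(v)\cap\bigcap_{w\succeq v,\ \tau(v,w)=1}\big(S^\lambda(w)+\lambda B\big).
\end{equation}
For the short game, the induction runs over the number of requests:
\begin{equation}\label{eq:F}
F_0^\lambda(v)=\Q(v),\qquad
F_{k+1}^\lambda(v)=\bigcap_{w\succeq v}\big(F_k^\lambda(w)+\lambda\,\tau(v,w)B\big).
\end{equation}
All of these sets are compact and convex, and they may be empty.

\begin{lemma}\label{lem:basic}
A point $p$ lies in $S^\lambda(v)$ if and only if some strategy started from $p$ at stage $v$ is safe at speed $\lambda$. The Player wins the game with $k+1$ requests at speed $\lambda$ if and only if $F_k^\lambda(v)\neq\emptyset$ for all $v$. Moreover,
\[
S^\lambda(v)\subseteq F_{k+1}^\lambda(v)\subseteq F_k^\lambda(v),\qquad\text{and hence}\qquad \lambda_k\le\lambda_{k+1}\le\lambda^*.
\]
\end{lemma}

\begin{proof}
The first claim follows by backward induction on time. Taking $w=v$ in~\eqref{eq:F} gives the second inclusion. By induction on $k$, the set $F_k^\lambda(v)$ consists of the points of $\Q(v)$ from which $k$ further requests can be answered. Finally, iterating~\eqref{eq:S} gives $S^\lambda(v)\subseteq S^\lambda(w)+\lambda\tau(v,w)B$ for $w\succeq v$. This yields the first inclusion by induction on $k$. It also shows that all safe sets are nonempty once those at time $0$ are.
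\end{proof}

\subsection{Relationship between the Two Games}

Our main result reverses the inclusion of Lemma~\ref{lem:basic} after $d$ iterations of~\eqref{eq:F}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumptions~\ref{as:1} and~\ref{as:2}, for every norm on $\R^d$, every graph and every horizon. If $F_d^\lambda(v)\ne\emptyset$ for all stages $v$, then
\[
S^\lambda(v)\subseteq F_d^\lambda(v)\subseteq S^{Cd\lambda}(v)\qquad\text{for all }v.
\]
In particular, $\lambda_d\le\lambda^*\le Cd\,\lambda_d$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}. The proof gives $C=21000$, which we have not tried to optimize.
\end{proof}

The idea is as follows. The Player tries to follow points of $F_d^\lambda$. If they move too fast, then an old point and a new one span a long segment, which stays close to $F_{d-1}^\lambda$ for some time. The Player can ignore motion along this segment and repeats the argument in the remaining directions. Each failure costs one level and supplies one direction. After $d$ failures the requested bodies contain a ball, and the Player can rest at its center.

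\begin{remark}
Under the hypothesis of Theorem~\ref{thm:main}, the sets $S^{Cd\lambda}(v)$ are nonempty and satisfy the feasibility assumption of~\cite{GPST} at speed $Cd\lambda$, except for its requirement of nonempty interior. Moving to a nearest point of the next safe set is then a safe Markov policy.
\end{remark}

With fewer requests we have the following bound, whose exponent is shown to be exact for $k<d$ in Section~\ref{sec:ex}.

\begin{proposition}\label{prop:few}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\lambda^*\le16k\,T^{1/k}\lambda_k$ for every $k\ge1$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:few}.
\end{proof}

\subsection{Infinite Horizon}

Suppose that the bodies $\Q^{(i)}$ do not depend on time. Let $\ell(i,j)$ be the length of a shortest directed path from $i$ to $j$, and put
\[
G_0^\lambda(i)=\Q^{(i)},\qquad G_{k+1}^\lambda(i)=\bigcap_{j:\ \ell(i,j)<\infty}\big(G_k^\lambda(j)+\lambda\,\ell(i,j)B\big).
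\]

\begin{corollary}\label{cor:inf}
Let the bodies be independent of time. If some $G_d^\lambda(i)$ is empty, then no strategy is safe forever at speed $\lambda$. Otherwise, a stationary Markov policy is safe forever at speed $Cd\lambda$, from every node $i$ and every point of $G_d^\lambda(i)$.
\end{corollary}

\begin{proof}
Let $S_T^\mu(i)$ be the safe set at stage $(0,i)$ for horizon $T$. These compact sets decrease with $T$, and $S_{T+1}^\mu(i)\subseteq S_T^\mu(j)+\mu B$ for each edge $(i,j)$. Their intersections over $T$ therefore satisfy $S_\infty^\mu(i)\subseteq S_\infty^\mu(j)+\mu B$. Induction on $k$ gives $S_\infty^\lambda(i)\subseteq G_k^\lambda(i)$, which proves the first claim.

Since $\ell(i,j)$ is at most the duration of any walk from $i$ to $j$, induction also gives $G_k^\lambda(i)\subseteq F_k^\lambda(t,i)$ for every horizon. If all $G_d^\lambda(i)$ are nonempty, Theorem~\ref{thm:main} yields $G_d^\lambda(i)\subseteq S_\infty^{Cd\lambda}(i)$. The Player always moves to a nearest point of $S_\infty^{Cd\lambda}(i_t)$.
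\end{proof}

\section{Algorithmic Solution}\label{sec:alg}

\subsection{Approximating the Safe Speed}

A strategy for the game with $d+1$ requests assigns one point to each chain $v_0\preceq\dots\preceq v_j$ with $j\le d$. Its constraints are jointly convex in these points and in $\lambda$. Thus $\lambda_d$ is the value of a convex program with $O(N^{d+1})$ vector variables, where $N=|\V|(T+1)$. It is a linear program when the bodies and $B$ are polytopes. By Theorem~\ref{thm:main}, its value approximates $\lambda^*$ within a factor $Cd$, and no mesh of $\X$ is involved. For the test in Corollary~\ref{cor:inf}, one can take $N=|\V|+1$.

\subsection{Movement Cost under a Speed Limit}

We now turn to the cost. Along any play, nonempty safe sets form a sequence $K_0,\dots,K_T$ with
\begin{equation}\label{eq:rec}
K_{t-1}\subseteq K_t+\lambda B,\qquad t=1,\dots,T.
\end{equation}
So do the bodies themselves under the feasibility assumption of~\cite{GPST}. A competitive CBC algorithm may take steps much longer than $\lambda$ on such a sequence. Algorithm~1 removes these steps and needs no knowledge of the graph. It represents the Player as the average of a unit mass of points $q_t(u)\in K_t$, $u\in[0,1]$.

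\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1: Follow a Reference under a Speed Limit}

\textbf{Inputs:} $\lambda,\eps>0$; sets $K_t$ and points $z_t\in K_t$, revealed online.

Set $x_0=z_0$ and $q_0\equiv z_0$. At each time $t\ge1$:
\begin{enumerate}
\item Find the least $m\in[0,1]$ with $\lambda m+\int_m^1\norm{q_{t-1}(u)-z_t}\,du\le(1+\eps)\lambda$.
\item For $u\ge m$, set $q_t(u)=z_t$. For $u<m$, let $q_t(u)$ be a nearest point of $K_t$ to $q_{t-1}(u)$.
\item Move to $x_t=\int_0^1q_t(u)\,du$.
\end{enumerate}
\end{minipage}}
\end{center}

Here and below, ties between nearest points are broken by a fixed rule. Each $q_t$ is then a step function with at most $t+1$ pieces.

\begin{theorem}\label{thm:cost}
In any norm, let $K_0,\dots,K_T$ be nonempty compact convex sets satisfying~\eqref{eq:rec}, let $z_t\in K_t$, and let $\eps>0$. Algorithm~1 produces points $x_t\in K_t$ with $\norm{x_t-x_{t-1}}\le(1+\eps)\lambda$ and
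\[
\sum_{t=1}^T\norm{x_t-x_{t-1}}\le\Big(1+\frac1\eps\Big)\sum_{t=1}^T\norm{z_t-z_{t-1}}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

Trading a factor $1+\eps$ in speed for a ratio $1+1/\eps$ goes back to the scheduling results of Kalyanasundaram and Pruhs~\cite{KP}.

Sellke~\cite{Sellke} gave an online CBC algorithm whose cost, in every norm on $\R^d$, is at most $d$ times the offline optimum from the same starting point. Using it as the reference gives the next result.

\begin{corollary}\label{cor:cost}
\begin{enumerate}
\item[(a)] On sequences satisfying~\eqref{eq:rec}, with a starting point in $K_0$, an online algorithm of speed $(1+\eps)\lambda$ is $(1+1/\eps)d$-competitive against the offline optimum with no speed limit.
\item[(b)] Under the hypothesis of Theorem~\ref{thm:main}, let $x_0\in F_d^\lambda(0,i_0)$. Some strategy from $x_0$ is safe at speed $2Cd\lambda$ and, on every play, costs at most $2d$ times the length of the shortest path from $x_0$ that visits the sets $F_d^\lambda(t,i_t)$ in order.
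\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $z_t$ be the output of Sellke's algorithm on the sets $K_t$. For (b), run his algorithm on the sets $F_d^\lambda(t,i_t)$. By Theorem~\ref{thm:main}, its output lies in $K_t=S^{Cd\lambda}(t,i_t)$. Apply Theorem~\ref{thm:cost} with speed $Cd\lambda$ and $\eps=1$.
\end{proof}

By Lemma~\ref{lem:basic}, the benchmark in (b) is at most the cost, on the same play, of any strategy from $x_0$ that is safe at speed $\lambda$.

\section{Worst-Case Examples}\label{sec:ex}

The following theorem completes the solution of Problem~\ref{prob}. All of its instances have bodies with nonempty interior.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $1\le k<d$ and $T\ge2^{k+1}$. For every norm on $\R^d$, there is an instance with horizon $T$ such that
\[
\lambda_k\le1\qquad\text{and}\qquad\lambda^*\ge\frac{T^{1/k}}{8(k+1)}.
\]
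\item[(b)] Let $d,k\ge1$, $1\le p<\infty$ and $\eta>0$. In $\ell_p^d$ there is an instance, with a single node and a sufficiently long horizon, such that $\lambda_k\le1+\eta$ and $\lambda^*\ge d^{1/p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

A single request carries no information, since $\lambda_0=0$. For $1\le k<d$, the worst-case ratio $\lambda^*/\lambda_k$ grows like $T^{1/k}$. At $k=d$ the dependence on $T$ disappears. For every fixed $k\ge d$, the supremum of the ratio over all instances and all norms is $\Theta(d)$.

The factor in Theorem~\ref{thm:cost} is also optimal when the dimension is unrestricted, even for a Player who knows the whole sequence.

\begin{proposition}\label{prop:cost}
Let $\eps>0$ and $\kappa<1+1/\eps$, or let $\eps=0$ and $\kappa<\infty$. In $\ell_1^d$, for some $d$, there are compact convex sets $K_t$ satisfying~\eqref{eq:rec} with $\lambda=1$, and points $z_t\in K_t$, with the following property. Every path $x_t\in K_t$ with $x_0=z_0$ and steps of norm at most $1+\eps$ costs more than $\kappa$ times the cost of $(z_t)$.
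\end{proposition}

\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that, under a speed limit given by a norm, $d+1$ requests determine the safe speed of the aCBC game up to a factor $O(d)$. The number of requests is optimal in every norm, and the factor is optimal in $\ell_1^d$. On recursively feasible sequences, any fixed relative increase in speed permits a competitive ratio linear in $d$. For the Euclidean norm, our bounds on the best factor in Theorem~\ref{thm:main} are $\sqrt d$ and $O(d)$, and we do not close this gap. We also leave open a constant $C$ small enough for numerical use, and the case of reachable sets other than norm balls.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By scaling, let $\lambda=1$, and write $F_k=F_k^1$. All time intervals are cut off at $T$. For $0\le k\le d$, define the \emph{age} of a point $z$ at a stage $v$ by
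\[
A_k(z,v)=\max_{w\succeq v}\big(\dist(z,F_k(w))-\tau(v,w)\big).
\]
It is finite because the sets $F_k(w)$ are nonempty. The definition gives three properties.
\begin{itemize}
\item[(A1)] $A_k(\cdot,v)$ is convex and nonnegative.
\item[(A2)] If $w\succeq v$, then $\dist(z,F_k(w))\le A_k(z,w)\le A_k(z,v)+\tau(v,w)$.
\item[(A3)] If $z\in F_{k+1}(v)$, then $A_k(z,v)=0$.
\end{itemize}

We say that a simplex \emph{has radius $\rho$ at $c$} if it contains $c$ and every point of its affine hull within distance $\rho$ of $c$. A single point has every radius. Put $R=102$.

\begin{definition}[frame]
Let $0\le s\le d$, and let $r\ge1$ be an integer. An \emph{$s$-frame} of scale $r$ and center $c$ at stage $v$ is an $s$-dimensional simplex that has radius $Rr$ at $c$ and on which $A_{d-s}(\cdot,v)\le3r$.
\end{definition}

\begin{proposition}\label{prop:frame}
Given an $s$-frame of scale $r$ and center $c$ at stage $v$, there is a strategy that starts at stage $v$ and, for $3r$ steps, stays within distance $32r$ of $c$ and is safe at speed
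\[
\mu_s=5+\beta(d-s),\qquad \beta=96+198R=20292.
\]
If $s<d$, its initial point is a nearest point of $F_{d-s}(v)$ to $c$.
\end{proposition}

The theorem follows from this proposition. Indeed, let $p\in F_d(v)$. For any integer $r\ge\max\{T,A_d(p,v)\}$, the set $\{p\}$ is a $0$-frame of scale $r$ at $v$. The resulting strategy starts at $p$ and is safe until time $T$ at speed $5+\beta d\le21000\,d$. Lemma~\ref{lem:basic} then gives both inclusions.

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
We use downward induction on $s$. Put $h=6r$. For each $w\succeq v$ with $\tau(v,w)\le3r$, Lemma~\ref{lem:geom} below provides an $s$-dimensional simplex $\Delta_w\subseteq F_{d-s}(w)$, its affine hull $E_w$, and a point $c_w\in\Delta_w$.

\medskip\noindent\textit{Base case.}
If $s=d$, then $E_w=\R^d$. Lemma~\ref{lem:geom}(a) gives $c\in\Delta_w\subseteq\Q(w)$, so the Player stays at $c$.

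\medskip\noindent\textit{Induction step.}
Let $s<d$, and assume the claim for $s+1$. From here on, age means $A_{d-s-1}$. By (A3), all points of $F_{d-s}(w)$, and in particular of $\Delta_w$, have age $0$ at $w$.

\medskip\noindent\textit{Step 1: epochs.}
We divide the $3r$ steps online into epochs. Epoch $n$ starts at time $t_n$, has length $r_n=t_{n+1}-t_n$, and carries a point $z_n\in c+3hB$. The last epoch may be cut short.

Let $t_0$ be the time of $v$, let $r_0=1$, and let $z_0$ be a nearest point of $F_{d-s}(v)$ to $c$. Then $\norm{z_0-c}\le h$. For $n\ge1$, let $w$ be the stage at time $t_n$, and put $\delta_n=\dist(z_{n-1},E_w)$. By Lemma~\ref{lem:geom}(b), $\delta_n\le4h$.
\begin{itemize}
\item If $\delta_n>8Rr_{n-1}$, the epoch is \emph{far}. Set $r_n=2r_{n-1}$ and $z_n=z_{n-1}$.
\item Otherwise, it is \emph{near}. Set $r_n=\max\{1,r_{n-1}/2\}$. Use Lemma~\ref{lem:geom}(b) to choose $z_n\in\Delta_w\cap(c+3hB)$ with $\norm{z_n-z_{n-1}}\le3\delta_n$.
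\end{itemize}
Each $r_n$ is a power of two, and in both cases
\begin{equation}\label{eq:epoch}
r_{n-1}/2\le r_n\le2r_{n-1},\qquad\norm{z_n-z_{n-1}}\le24Rr_{n-1}.
\end{equation}
The age of $z_n$ at time $t_n$ is at most $r_n$. It equals $0$ for $n=0$ and for near epochs. For a far epoch it is at most $r_{n-1}+r_{n-1}=r_n$, by (A2) and induction on $n$.

\medskip\noindent\textit{Step 2: new frames.}
For each epoch with $r_n>1$, we construct an $(s+1)$-frame $\Sigma_n$ of scale $r_n$ at the stage reached at time $t_n$. Its center $c_n$ will satisfy
\begin{equation}\label{eq:center}
\norm{c_n-z_n}\le50Rr_n,\qquad\norm{c_n-c}\le30r,\qquad\text{and also}\quad r_n\le r/17.
\end{equation}

Suppose first that the epoch is far, so that $4Rr_n<\delta_n\le4h$. By Lemma~\ref{lem:geom}(c), the simplex $\conv(\{z_n\}\cup\Delta_w)$ has dimension $s+1$, and it has radius $\delta_n/4$ at a point whose distance from $z_n$ is $\delta_n/2$. By (A1), all of its points have age at most $r_n$. Shrink it toward $z_n$ by the factor $4Rr_n/\delta_n<1$ to obtain $\Sigma_n$. This is a frame of scale $r_n$ with $\norm{c_n-z_n}=2Rr_n$. Moreover, $r_n<h/R=r/17$ and $\norm{c_n-c}\le2h+3h=30r$.

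Suppose next that the epoch is near and $r_n>1$. Then some earlier epoch was far, and we let $m$ be the last one. The lengths have been halved at every epoch since $m$. Hence $t_n-t_m\le2r_m$ and, by~\eqref{eq:epoch}, $\norm{z_n-z_m}\le48Rr_m$. Put
\[
\Sigma_n=z_n+\frac{r_n}{r_m}(\Sigma_m-z_n),\qquad c_n=z_n+\frac{r_n}{r_m}(c_m-z_n).
\]
This simplex has radius $Rr_n$ at $c_n$. At time $t_n$, the points of $\Sigma_m$ have age at most $r_m+2r_m$, while $z_n$ has age $0$. By (A1), the points of $\Sigma_n$ have age at most $3r_n$, so $\Sigma_n$ is a frame. We have
\[
\norm{c_n-z_n}\le\frac{r_n}{r_m}(2Rr_m+48Rr_m)=50Rr_n.
\]
The other two bounds in~\eqref{eq:center} hold because $c_n\in[z_n,c_m]$ and $r_n\le r_m$.

\medskip\noindent\textit{Step 3: local strategies.}
At time $t_n$ we start a strategy $g_n$ that lasts for $3r_n$ steps. If $r_n>1$, it is given by the inductive hypothesis applied to $\Sigma_n$. If $r_n=1$, the epoch is not far, so $z_n$ has age $0$. We then let $g_n(t)$ be a nearest point to $z_n$ of the body requested at time $t$. By (A2), $\norm{g_n(t)-z_n}\le t-t_n\le3$, so the speed is at most $5$.

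In both cases $g_n$ is safe at speed $\mu_{s+1}$, and
\begin{equation}\label{eq:local}
\norm{g_n(t)-z_n}\le(32+50R)r_n,\qquad\norm{g_n(t)-c}\le32r.
\end{equation}
For the second bound, use $30r+32r/17\le32r$ when $r_n>1$, and $3h+3\le21r$ when $r_n=1$.

\medskip\noindent\textit{Step 4: blending.}
Since $r_n+r_{n+1}\le3r_n$, the strategy $g_n$ is defined until time $t_{n+2}$. For $n\ge1$ and $t\in[t_n,t_{n+1}]$, \eqref{eq:epoch} and~\eqref{eq:local} give
\[
\norm{g_n(t)-g_{n-1}(t)}\le(32+50R)(r_n+r_{n-1})+24Rr_{n-1}\le\beta r_n.
\]
Lemma~\ref{lem:blend} now gives a strategy that starts at $g_0(t_0)=z_0$ and is safe at speed $\mu_{s+1}+\beta=\mu_s$. Its positions are convex combinations of the points $g_n(t)$, so they lie within $32r$ of $c$. Every choice above depends only on the stages already seen. This completes the induction.
\end{proof}

\subsection{Supporting Results for Theorem~\ref{thm:main}}

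\begin{lemma}\label{lem:geom}
Let $\Delta$ be an $s$-frame of scale $r$ and center $c$ at $v$, and put $h=6r$. Let $w\succeq v$ with $\tau(v,w)\le3r$. There are an $s$-dimensional simplex $\Delta_w\subseteq F_{d-s}(w)$, with affine hull $E_w$, and a point $c_w$ with the following properties. In (b) and (c), $z$ is any point of $c+3hB$, $y$ is a nearest point of $E_w$ to $z$, and $\delta=\norm{z-y}$.
\begin{enumerate}
\item[(a)] $\norm{c_w-c}\le h$, and $\Delta_w$ has radius $16h$ at $c_w$.
\item[(b)] $\delta\le4h$, and some $z'\in\Delta_w\cap(c+3hB)$ satisfies $\norm{z'-z}\le3\delta$.
\item[(c)] If $\delta>0$, then $\conv(\{z\}\cup\Delta_w)$ is an $(s+1)$-dimensional simplex of radius $\delta/4$ at $(z+y)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (A2), each vertex of $\Delta$ is within $h$ of $F_{d-s}(w)$. Send each vertex to a nearest point of that set, and extend this assignment to an affine map $\Phi$. By convexity, $\Delta_w=\Phi(\Delta)$ lies in $F_{d-s}(w)$, and $\norm{\Phi(x)-x}\le h$ on $\Delta$. Put $c_w=\Phi(c)$, and let $L$ be the linear part of $\Phi$.

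If $u$ is parallel to $\Delta$ and $\norm u=Rr=17h$, then $c\pm u\in\Delta$. Subtracting the displacements of these two points gives $\norm{Lu-u}\le h$. Hence $\norm{Lu}\ge\frac{16}{17}\norm u$ for every $u$ parallel to $\Delta$. So $L$ is injective, and every vector of norm at most $16h$ parallel to $E_w$ is the image of a vector of norm at most $17h$. This proves (a).

(b) We have $\delta\le\norm{z-c_w}\le4h$, and therefore $\norm{y-c_w}\le8h$. By (a), $\Delta_w$ has radius $8h\ge2\delta$ at $y$. Put $\theta=\delta/(2h+\delta)$ and $z'=(1-\theta)y+\theta c_w\in\Delta_w$. Then
\[
\norm{z'-c}\le(1-\theta)(3h+\delta)+\theta h=3h,\qquad\norm{z'-z}\le\delta+4h\theta\le3\delta.
\]

(c) The dimension is $s+1$ because $z\notin E_w$. Put $u=(z-y)/\delta$. This unit vector has distance $1$ from the subspace $E_w-y$. Any vector $\xi$ parallel to the new simplex can be written as $\xi=\xi'+\alpha u$ with $\xi'\in E_w-y$. It follows that $|\alpha|\le\norm\xi$ and $\norm{\xi'}\le2\norm\xi$. If $\norm\xi\le\delta/4$, then $\theta=\frac12+\alpha/\delta$ lies in $[\frac14,\frac34]$, and
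\[
\frac{z+y}2+\xi=\theta z+(1-\theta)\Big(y+\frac{\xi'}{1-\theta}\Big).
\]
The point in parentheses lies in $E_w$ within $2\delta$ of $y$, so it lies in $\Delta_w$.
\end{proof}

\begin{lemma}\label{lem:blend}
Let $t_0<t_1<\cdots$ be integer times such that $r_n=t_{n+1}-t_n$ is known at time $t_n$. Suppose that a strategy $g_n$, started at time $t_n$, is safe at speed $\mu$ until time $t_{n+2}$. Suppose also that $\norm{g_n(t)-g_{n-1}(t)}\le\beta r_n$ on $[t_n,t_{n+1}]$ for $n\ge1$. Define $x_t=g_0(t)$ on $[t_0,t_1]$ and, for $n\ge1$,
\[
x_t=(1-\varphi_t)g_{n-1}(t)+\varphi_tg_n(t),\qquad\varphi_t=\frac{t-t_n}{r_n},\qquad t\in[t_n,t_{n+1}].
\]
This strategy is safe at speed $\mu+\beta$.
\end{lemma}

\begin{proof}
The formulas agree at the common endpoints, and $x_t$ lies in the requested body by convexity. For $n\ge1$ and $t_n\le t<t_{n+1}$,
\[
x_{t+1}-x_t=(1-\varphi_t)\big(g_{n-1}(t+1)-g_{n-1}(t)\big)+\varphi_t\big(g_n(t+1)-g_n(t)\big)+\frac{g_n(t+1)-g_{n-1}(t+1)}{r_n},
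\]
which has norm at most $\mu+\beta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:few}}\label{app:few}

Let $\lambda=1$ and $b=\max\{2,\lceil T^{1/k}\rceil\}\le2T^{1/k}$. We show the following by induction on $j\ge1$. From each $p\in F_j(v)$ there is a strategy that, for $2b^j$ steps, stays within $4b^j$ of $p$ and is safe at speed $8jb$. The case $j=k$ proves the proposition.

For $j=1$, move to a nearest point to $p$ of each requested body. These points are within $2b$ of $p$, so the speed is at most $4b$.

For $j>1$, use epochs of length $b^{j-1}$. At the start of epoch $n$, let $p_n$ be a nearest point to $p$ of the current set $F_{j-1}$. Then $p_0=p$ and $\norm{p_n-p}\le2b^j$. Start from $p_n$ the strategy $g_n$ given by the inductive hypothesis. It lasts for two epochs and stays within $2b^j+4b^{j-1}\le4b^j$ of $p$. Lemma~\ref{lem:blend} applies with $\beta=8b$. \qed

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

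Let $\lambda=1$ and $\sigma=1+\eps$. Fix $t$, and write $D(u)=\norm{q_{t-1}(u)-z_t}$. The continuous function $H(m)=m+\int_m^1D$ satisfies $H(1)=1<\sigma$, so the number $m$ in Algorithm~1 exists. By~\eqref{eq:rec}, each point with $u<m$ moves by at most $1$. Hence $\norm{x_t-x_{t-1}}\le H(m)\le\sigma$. Also, $x_t\in K_t$ by convexity.

To bound the cost, consider the increasing weight $\omega(u)=\sigma^2/(\sigma-u)^2\ge1$. It satisfies
\[
\int_0^m\omega=(\sigma-m)\,\omega(m)-\sigma,\qquad\int_0^1\omega=1+\frac1\eps.
\]
Put $\Psi_t=\int_0^1\omega(u)\norm{q_t(u)-z_t}\,du$ and $\Psi_t'=\int_0^1\omega D$. The triangle inequality gives
\[
\Psi_t'\le\Psi_{t-1}+(1+1/\eps)\norm{z_t-z_{t-1}}.
\]

If $m=0$, then $\Psi_t=0$ and $\norm{x_t-x_{t-1}}\le\int_0^1D\le\Psi_t'$. If $m>0$, then minimality gives $H(m)=\sigma$, that is, $\int_m^1D=\sigma-m$. Consequently,
\[
\Psi_t\le\int_0^m\omega\,(D+1)\le\Psi_t'-\omega(m)(\sigma-m)+\int_0^m\omega=\Psi_t'-\sigma.
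\]
In both cases $\norm{x_t-x_{t-1}}\le\Psi_t'-\Psi_t$. Sum over $t$, and use $\Psi_0=0$ and $\Psi_T\ge0$. \qed

\section{Proofs Related to the Worst-Case Examples}\label{app:ex}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Since $k+1\le d$, Auerbach's lemma gives unit vectors $e_0,\dots,e_k$ and linear functionals $f_0,\dots,f_k$ of norm one such that $f_s(e_s)=1$ and $f_s(e_j)=0$ for $j\ne s$. Put $b=\lfloor(T/2)^{1/k}\rfloor$, so that $b\ge2$ and $b\ge T^{1/k}/4$. Define times
\[
u_k=0,\qquad u_{s-1}=u_s+b^s\quad(s=k,\dots,0),\qquad U=u_{-1}\le2b^k\le T.
\]

The graph is a directed tree of depth $U$ whose leaves lead to a sink with a self-loop. The tree branches in two at each depth $u_s$, $0\le s\le k$, and nowhere else. Label the choice at depth $u_s$ by a sign $\zeta_s$. Let $\X=2b^{k+1}B$. At time $U$, the leaf with signs $\zeta$ requests
\[
\Big\{x\in\X:\ \sum_{s=0}^k\zeta_s\,b^{-s}f_s(x)\ge b\Big\}.
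\]
Every other body is $\X$. Plays that do not start at the root never meet a constraint, so we consider only those that do.

Take a strategy that is safe at speed $\mu$, and draw the signs independently and uniformly. The position $x_{u_s}$ is independent of $\zeta_s$, and $U-u_s\le2b^s$. Therefore
\[
b\le\sum_{s=0}^kb^{-s}\,\mathbb E\big[\zeta_sf_s(x_U-x_{u_s})\big]\le2(k+1)\mu,
\]
which gives the bound on $\lambda^*$.

Now consider the short game at speed $1$. At a stage later than $u_s$, either the sign $\zeta_s$ is determined or the Opponent is at the sink, where we choose $\zeta_s$ freely. The point $\zeta_sb^{s+1}e_s$ then lies in the current body and in all later ones, so it lies in every set $F_j$ at that stage. Taking $s=k$ shows that $F_k$ is nonempty at every stage after the root.

We claim that $0\in F_j(v)$ whenever $0\le j\le k$ and $v$ has time at most $u_j$. For $j=0$ this holds because $u_0<U$. Let $j\ge1$ and $w\succeq v$. If $w$ has time at most $u_{j-1}$, then $0\in F_{j-1}(w)$ by induction. Otherwise $\tau(v,w)\ge b^j$, and $F_{j-1}(w)$ contains the point $\zeta_{j-1}b^je_{j-1}$, which has norm $b^j$. This proves the claim. Thus $F_k$ is nonempty at the root as well, and $\lambda_k\le1$.
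\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $M\ge16k^2$ be an integer, let $T=M^{d-1}$, and let $\X=[-M^d,M^d]^d$. Write the coordinates of $x$ as $x^{(0)},\dots,x^{(d-1)}$. At time $t$, the single node requests
\[
\Q_t=\big\{x\in\X:\ (-1)^{t/M^j}x^{(j)}\ge M^j/2\ \text{ for all $0\le j<d$ such that $M^j$ divides $t$}\big\}.
\]
On a feasible path, coordinate $j$ changes by at least $M^j$ between consecutive multiples of $M^j$. Every coordinate therefore has total variation at least $T$. Apply the triangle inequality to the vectors of absolute coordinate increments. It shows that the $\ell_p$ length of the path is at least $d^{1/p}T$, so $\lambda^*\ge d^{1/p}$.

For the short game, let $\psi_j$ be the piecewise linear function with $\psi_j(nM^j)=(-1)^nM^j/2$. It is $1$-Lipschitz. The Player maintains an auxiliary point $y$. If the first request has time $t$, it sets $y^{(j)}=\psi_j(t)$ for all $j$.

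Suppose that a later request has time $t$ and comes $g\ge1$ steps after the previous one. Call $j$ \emph{active} if $g\ge M^{j-1/2}$. Each active coordinate moves toward $\psi_j(t)$ by $g$, stopping if it arrives. The other coordinates stay fixed. If $g=0$, nothing moves.

The error $|y^{(j)}-\psi_j(t)|$ does not grow when $j$ is active, and otherwise it grows by at most $M^{j-1/2}$. It is thus always at most $kM^{j-1/2}$. Also, $|y^{(j)}|\le M^j/2$ throughout. Hence $y/(1-2k/\sqrt M)$ lies in the requested body, and the Player answers with this point. If $J$ is the largest active index, the $\ell_1$ norm of the move of $y$ is at most
\[
g+\sum_{j<J}M^j\le g+2M^{J-1}\le g\big(1+2/\sqrt M\big).
\]
The same bound holds in $\ell_p$. So $\lambda_k\le(1+2/\sqrt M)/(1-2k/\sqrt M)$, which is at most $1+\eta$ for large $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $L\ge2$, and let $e_0,\dots,e_T$ be the standard basis of $\ell_1^{T+1}$. Put $a_t=Le_0+e_1+\dots+e_t$ and $K_t=[0,a_t]$. Then~\eqref{eq:rec} holds with $\lambda=1$. The path with $z_0=a_0$ and $z_t=0$ for $t\ge1$ costs $L$.

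Any feasible path from $a_0$ has the form $x_t=\theta_ta_t$, with $\theta_0=1$ and $\theta_t\in[0,1]$. Its steps have norm
\begin{equation}\label{eq:step}
\norm{x_t-x_{t-1}}_1=|\theta_{t-1}-\theta_t|(L+t-1)+\theta_t.
\end{equation}
If these norms are at most $\sigma=1+\eps$, then $(\sigma-\theta_t)/(L+t-1)$ is nonincreasing in $t$. Hence $\theta_t\ge1-\eps t/(L-1)$. For $\eps=0$ the cost is at least $T$, which exceeds $\kappa L$ for large $T$.

Let $\eps>0$ and $n_0=\lceil(L-1)/\eps\rceil$. Drop the absolute values in~\eqref{eq:step} and sum up to any $n$ with $n_0\le n\le T$. This bounds the cost from below by
\[
L+2\sum_{t=1}^n\theta_t-\theta_n(L+n)\ \ge\ L+\frac{L-1}\eps-2-\theta_n(L+n).
\]
Choose $L$ so large that $L+(L-1)/\eps-3>\kappa L$. If $\theta_n(L+n)\le1$ for some such $n$, the cost exceeds $\kappa L$. Otherwise, by~\eqref{eq:step}, the cost is at least $\sum_{n=n_0}^T1/(L+n)$, which exceeds $\kappa L$ for large $T$.
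\end{proof}

\end{document}
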